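\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{ex}{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\La}{\Lambda}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Testing copositivity by principal sub-tensors]{Optimal dimensions for testing copositivity by principal sub-tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\bf Abstract.}\
Song and Qi characterized the copositive tensors by the signs of the $H^{++}$-eigenvalues, or the $Z^{++}$-eigenvalues, of all their principal sub-tensors. For tensors of order $m$ with bounded entries, it is proved here that a single random principal sub-tensor, whose dimension does not depend on that of the tensor, detects and measures the most negative of these eigenvalues. A negative eigenvalue of normalized size $\eps$ is detected in dimension $O(\eps^{-m/(m-1)})$ in the $H$ case and $O(\eps^{-2})$ in the $Z$ case. It is estimated within $\eps$ in dimension $O(\eps^{-2})$ in the $H$ case ($m\geq3$) and $O(\eps^{-2}\log(1/\eps))$ in the $Z$ case. For $m\geq 3$, copositivity can be refuted from $O(\eps^{-m})$ entries. All five bounds are optimal up to constant factors.
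\end{quote}
\vskip 6mm

\section{\bf Introduction}

Write $[n]=\{1,\ldots,n\}$. A real tensor of order $m\geq2$ and dimension $n$ is an array $\A=(a_{i_1\cdots i_m})$ indexed by $[n]^m$. All tensors below are {\em symmetric}, that is, unchanged when their indices are permuted. For $x\in\R^n$ put
$$(\A x^{m-1})_i=\sum_{i_2,\ldots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \A x^m=x^T(\A x^{m-1}).$$
The entries with all indices in a set $S\subseteq[n]$ form the {\em principal sub-tensor} $\A_S$. We call $\A$ {\em bounded} if its entries lie in $[-1,1]$.

The tensor $\A$ is {\em copositive} if $\A x^m\geq0$ whenever $x\geq0$. This notion is due to Motzkin for matrices and to Qi \cite{Q13} for tensors. Deciding it is co-NP-complete already for matrices \cite{MK}. Kaplan \cite{K} gave a criterion in terms of the positive eigenvectors of principal submatrices. Song and Qi extended it to every order, using the tensor eigenvalues of Qi \cite{Q05} and Lim \cite{L}, whose definitions are recalled in Section 2.

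\begin{thm}[Song and Qi \cite{SQ}]\label{th:SQ}
A symmetric tensor fails to be copositive exactly when one of its principal sub-tensors has a negative $H^{++}$-eigenvalue. The same is true of $Z^{++}$-eigenvalues.
\end{thm}

Song and Qi proposed this theorem as a way of testing copositivity in lower dimension. However, their list of sub-tensors includes $\A$ itself. An exact test cannot omit it: with $e=(1,\ldots,1)^T$, the matrix $(n-1)I-ee^T$ is not copositive, although its proper principal submatrices are. The later algorithms of Chen, Huang and Qi \cite{CHQ} and of Nie, Yang and Zhang \cite{NYZ} also work with the whole tensor. So the question of testing in lower dimension is a quantitative one. How large a sub-tensor is needed to reveal a negative eigenvalue of a given size, and how large a sub-tensor is needed to find its value?

If $\A$ is not copositive, let $\lambda_H$ and $\lambda_Z$ be the least $H^{++}$-eigenvalue and the least $Z^{++}$-eigenvalue among its principal sub-tensors. These are its least Pareto eigenvalues in the sense of \cite{SQ16}. Put
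$$\La_H(\A)=-\lambda_H/n^{m-1},\qquad \La_Z(\A)=-\lambda_Z/n^{m/2},$$
and let both numbers be $0$ if $\A$ is copositive. For bounded tensors they range over $[0,1]$. If one of them is at least $\eps$, the grid estimates of de Klerk, Laurent and Parrilo \cite{KLP} show that {\em some} principal sub-tensor of dimension $O(1/\eps)$ is not copositive, but this leaves $n^{O(1/\eps)}$ sub-tensors to examine. We examine a random one.

The closest earlier work is of two kinds. The first concerns the ordinary eigenvalues of bounded symmetric matrices. Bakshi, Chepurko and Jayaram \cite{BCJ} showed that an eigenvalue below $-\eps n$ is detected by a random principal submatrix of dimension $O(\eps^{-2})$, and also by submatrices of several sizes with $\eps^{-2}\log^{O(1)}(1/\eps)$ entries in all. Nenadov and Verlinde \cite{NV} treat the corresponding problem for the Frobenius distance. Improving on Bhattacharjee et al.\ \cite{BDDMR}, Swartworth and Woodruff \cite{SW} estimated all eigenvalues within $\eps n$ in dimension $O(\eps^{-2}\log^2(1/\eps))$. Their proof rests on the spectral decomposition, which is unavailable for tensors and does not respect the constraint $x\geq0$.

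The second kind concerns dense constraint satisfaction problems, in which every variable ranges over a fixed finite set. Alon, Fernandez de la Vega, Kannan and Karpinski \cite{AFKK} estimated the optimum from $O(\eps^{-4}\log(1/\eps))$ random variables; see also Rudelson and Vershynin \cite{RV}. The optimal order $\eps^{-2}$ was obtained recently by Bender and Krauthgamer \cite{BK} and He \cite{He} for Max-Cut, and by Bei and Wu \cite{BW} for any fixed arity and alphabet. An eigenvector, by contrast, may carry much of its norm on a few very large coordinates. Reducing to a bounded range by truncation costs powers of $1/\eps$, and for $Z$-eigenvalues the order $\eps^{-2}$ turns out to be insufficient.

In this paper we answer both questions for every order. The answers are collected in the following table. Each is an upper bound for all bounded tensors and a lower bound in the worst case, up to factors that depend only on $m$.

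\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & $\La=\La_H$ ($m\geq3$) & $\La=\La_Z$\\ \hline
dimension needed to detect $\La\geq\eps$ & $\eps^{-m/(m-1)}$ & $\eps^{-2}$\\
dimension needed to estimate $\La$ within $\eps$ & $\eps^{-2}$ & $\eps^{-2}\log(1/\eps)$\\
entries needed for a refutation ($m\geq3$) & $\eps^{-m}$ & $\eps^{-m}$
\end{tabular}
\end{center}

The upper bounds in the first and third rows follow from one inequality, Theorem \ref{th:first}. If the indices are revealed in random order and $T$ is the first dimension in which copositivity fails, then
$$\La_H(\A)\leq C\,\|1/T\|_{L^{m/(m-1)}},\qquad \La_Z(\A)\leq C\,\|1/T\|_{L^2}.$$
The upper bounds in the second row follow from Theorem \ref{th:est}, and the estimate is simply $\La(\A_S)$. Section 5 gives the same theorems on the entire space $\R^n$, where they concern positive semidefiniteness and the spectral norm. For the extreme eigenvalues of a matrix, they remove one of the two logarithms in \cite{SW}. The examples of Section 6 give the lower bounds, and show that the other logarithm has to stay.

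Several ideas in the proofs come from elsewhere. Bounding the coordinates of an eigenvector through the eigenvalue equation, and sampling at several scales, are taken from the matrix case \cite{BCJ}. Enlarging a system one index at a time is the cavity method \cite{ASS}, and Mathieu and Schudy \cite{MS} analyzed a greedy procedure of this kind for Max-Cut. The main technical step, Proposition \ref{pr:key}, is a one-sided relative of Rudelson's lemma \cite{R} and of the bounds of Srebro, Sridharan and Tewari \cite{SST}. Its proof uses the Gaussian smoothing of PAC-Bayesian theory \cite{LS} and Novikoff's perceptron argument \cite{N}.

\section{\bf Preliminaries and Basic facts}

A real number $\lambda$ is an {\em $H^{++}$-eigenvalue} of $\A$ if some $x>0$ satisfies $(\A x^{m-1})_i=\lambda x_i^{m-1}$ for all $i$. It is a {\em $Z^{++}$-eigenvalue} if some $x>0$ satisfies $\A x^{m-1}=\lambda x$ and $x^Tx=1$.

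To treat both at once, fix $2\leq p<\infty$ and let $q=p/(p-1)\in(1,2]$. The letters $C$ and $c$ denote positive constants that depend only on $m$ and $p$ and may change from line to line. We write $t^+=\max\{t,0\}$, and $e^{(i)}$ for the $i$th unit vector. Vectors indexed by a subset of $[n]$ are extended by zeros.

Throughout, $\A$ is a bounded symmetric tensor of order $m$ and dimension $n$, and $\B=(b_{i_1\cdots i_m})=-\A$. For a set $S$ of $k$ indices, define
$$F(S)=\max\{\B x^m:\ x\in\R^S_+,\ \|x\|_p\leq1\},\qquad \La(S)=\La_p(\A_S)=k^{-m/q}F(S).$$
Put $F(\emptyset)=0$ and $\La=\La_p(\A)$. The function $F$ increases with $S$, and $F(S)>0$ exactly when $\A_S$ is not copositive. By H\"older's inequality, a vector $x\in\R^S$ with $\|x\|_p\leq1$ satisfies
\begin{equation}\label{eq:holder}
\|x\|_1\leq k^{1/q},\qquad \|x\|_2\leq k^{1/q-1/2}.
\end{equation}
Hence $0\leq\La_p\leq\La_2\leq1$. The next proposition is the variational content of Theorem \ref{th:SQ}; see \cite{SQ,SQ16}.

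\begin{prop}\label{pr:kkt}
Let $F(S)>0$ be attained at $x$. Then $\|x\|_p=1$ and
\begin{equation}\label{eq:kkt}
(\B x^{m-1})_i^+=F(S)\,x_i^{p-1}\quad\mbox{for all } i\in S.
\end{equation}
Consequently $\La_m=\La_H$ and $\La_2=\La_Z$.
\end{prop}

\begin{proof}
Homogeneity gives $\|x\|_p=1$. The function $z\mapsto\B z^m-F(S)\|z\|_p^m$ is non-positive on $\R^S_+$ and vanishes at $x$. So its $i$th partial derivative at $x$ is non-positive, and is zero if $x_i>0$. This is (\ref{eq:kkt}).

For $p=m$ or $p=2$, it follows that $-F(S)$ is an $H^{++}$-eigenvalue or a $Z^{++}$-eigenvalue, respectively, of the principal sub-tensor on the support of $x$. Any such eigenvalue $\lambda$ of a principal sub-tensor of $\A_S$ equals $\A z^m$ for an eigenvector $z$ with $\|z\|_p=1$. Therefore $\lambda\geq-F(S)$.
\end{proof}

We use three standard facts: the contraction principle, the bounded differences inequality and the Gibbs variational inequality. They can be found in Chapters 11, 6 and 4 of \cite{BLM}. Here $\sigma=(\sigma_1,\ldots,\sigma_r)$ is uniform on $\{-1,1\}^r$, and $\mathrm{KL}$ denotes relative entropy.
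\begin{itemize}
\item[(F1)] If $\phi$ is $1$-Lipschitz, $\phi(0)=0$ and $Y\subset\R^r$ is bounded, then
$$\E\sup_{y\in Y}\sum_i\sigma_i\phi(y_i)\leq\E\sup_{y\in Y}\sum_i\sigma_iy_i.$$
\item[(F2)] If changing $\sigma_i$ changes $W(\sigma)$ by at most $d_i$, then for $\lambda>0$,
$$\E\exp(\lambda(W-\E W))\leq\exp\Big(\lambda^2\sum_id_i^2/8\Big).$$
\item[(F3)] For probability measures $P,Q$ and a function $G$ on a finite set,
$$\E_PG\leq \mathrm{KL}(P\|Q)+\log\E_Q\exp G.$$
\end{itemize}

\section{\bf The First Non-copositive Principal Sub-tensor}

Order $[n]$ uniformly at random. Let $T$ be the least $k$ for which the principal sub-tensor on the first $k$ indices is not copositive, with $T=\infty$ if $\A$ is copositive. Put $\pi(t)=\PP(T\leq t)$. If the law of a random set $U\subseteq[n]$ is invariant under permutations, then conditioning on $|U|$ gives
\begin{equation}\label{eq:inv}
\PP\big(|U|\leq t\mbox{ and }F(U)>0\big)\leq\pi(t).
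\end{equation}

We first restrict an eigenvector to a random set. Suppose that $\La>0$, and let $x$ attain $F([n])$. Put $u=n^{1/p}x$, $\mu=u/n$ and $h=\B\mu^{m-1}$. Then $\|\mu\|_1\leq1$ and $|h_i|\leq1$, and Proposition \ref{pr:kkt} gives
\begin{equation}\label{eq:pop}
\frac1n\sum_iu_i^p=1,\qquad \B\mu^m=\La,\qquad u_ih_i=\La u_i^p,\qquad (h_i^+)^q=\La^qu_i^p.
\end{equation}
For a real number $t\in[1,n]$, let the set $R$ contain each index independently with probability $t/n$. Let $\bar u_i=u_i$ if $u_i\leq\sqrt t$, and $\bar u_i=0$ otherwise. Define
$$\hat\mu=\frac1t\sum_{i\in R}\bar u_ie^{(i)},\qquad M=\frac1t\sum_{i\in R}\bar u_i^{\,p}.$$

\begin{lem}\label{le:restrict}
There is a constant $C_0\geq1$, depending only on $m$, such that
$$\B\hat\mu^m=\La\big(1+m(M-1)\big)+E_0,\qquad(\B\hat\mu^{m-1})_v=h_v+E_v\quad(v\in[n]),$$
where $\E|E_0|\leq C_0/t$ and $\E|E_v|\leq C_0/\sqrt t$.
\end{lem}

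\begin{proof}
Write $\xi=\hat\mu-\mu=\zeta-\omega$, where $\zeta=\hat\mu-\E\hat\mu$ and $\omega=(u-\bar u)/n$. Since $p\geq2$, we have $\frac1n\sum_i u_i^2\leq1$, and so $\|\omega\|_1\leq t^{-1/2}$. The coordinates of $\zeta$ are independent and centered. For every integer $l\geq2$,
$$\sum_i\E|\zeta_i|^l\leq\frac tn\sum_i\frac{\bar u_i^{\,l}}{t^l}\leq t^{1-l}\,t^{(l-2)/2}=t^{-l/2}.$$

Let $\mathcal C$ be a bounded symmetric array of order $j$, where $1\leq j\leq m$. Expand $\E(\mathcal C\zeta^j)^2$, and group the terms according to which of their $2j$ indices coincide. A term vanishes if some index occurs only once. Each remaining group contributes at most $t^{-j}$, by the last display. Hence $\E|\mathcal C\zeta^j|\leq Ct^{-j/2}$. Each contraction with $\omega$ multiplies the bound on the entries by $t^{-1/2}$, so the binomial expansion gives
\begin{equation}\label{eq:chaos}
\E|\mathcal C\xi^j|\leq Ct^{-j/2}.
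\end{equation}

Now expand $\B(\mu+\xi)^m$ and $(\B(\mu+\xi)^{m-1})_v$ in powers of $\xi$. Contraction with $\mu$ preserves boundedness, so (\ref{eq:chaos}) applies to every term of positive degree. This proves the second assertion. In the first expansion, the terms of degree $0$ and $1$ add up to $\La+m\,h^T\xi$, which is $\La+m\La(M-1)$ by (\ref{eq:pop}). The other terms have degree at least $2$.
\end{proof}

\begin{thm}\label{th:first}
Let $\A$ be a bounded symmetric tensor of order $m$ and dimension $n$. Then
$$\La_p(\A)^q\leq C\,\E\,T^{-q}.$$
\end{thm}

\begin{proof}
We may assume that $\La>0$, so that $T\leq n$. Fix a constant
$$K>\max\{(32C_0)^2,\ 2\cdot9^m(m+8C_0)\},$$
and put $K'=128m^2K$. If $n<K'/\La$, then $T^{-q}\geq(\La/K')^q$ and the assertion holds. So assume that $n\geq K'/\La$. Let $V=\{v:u_v^p>K/\La\}$.

{\em Case 1: $\frac1n\sum_{v\in V}u_v^p\leq\frac1{4m}$.} Take $t=K'/\La$. For $i\notin V$ we have $u_i^p\leq t$, and hence $\bar u_i=u_i$. The part of $M$ that comes from $R\setminus V$ has mean at least $1-\frac1{4m}$ and variance at most $K/(\La t)=K/K'$. By the inequalities of Chebyshev and Markov, each of the events
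$$M\geq1-\frac1{2m},\qquad |E_0|\leq\frac{8C_0}t,\qquad|R|\leq8t$$
has probability at least $7/8$. On their intersection, Lemma \ref{le:restrict} gives $\B\hat\mu^m\geq\La/2-8C_0\La/K'>0$. By (\ref{eq:inv}) we get $\pi(8K'/\La)\geq1/2$, and so $\E T^{-q}\geq c\La^q$.

{\em Case 2: $\frac1n\sum_{v\in V}u_v^p>\frac1{4m}$.} For an integer $t\in[1,n]$, let
$$V_t=\big\{v:\ h_v>0,\ h_v^2\geq K\max\{\La,1/t\}\big\},\qquad\alpha_t=|V_t|/n.$$
We claim that
\begin{equation}\label{eq:heavy}
\pi(9t)\geq\tfrac14\min\{1,t\alpha_t\}.
\end{equation}
Fix $v\in V_t$. By Markov's inequality, with probability at least $1/2$ we have
$$|R|\leq8t,\qquad\|\hat\mu\|_1\leq8,\qquad|E_0|\leq\frac{8C_0}t,\qquad|E_v|\leq\frac{8C_0}{\sqrt t}\leq \frac{h_v}4.$$
On this event take $s=9^{-m}h_v\leq1$. Since $M\geq0$, Lemma \ref{le:restrict} yields
\begin{align*}
\B(\hat\mu+se^{(v)})^m&\geq-m\La-\frac{8C_0}t+\frac34\,msh_v-9^ms^2\\
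&\geq\Big(\frac1{2\cdot9^m}-\frac{m+8C_0}K\Big)h_v^2>0.
\end{align*}
Thus $F(R\cup\{v\})>0$. Now add to $R$ a further $t$ uniform indices, independent of each other and of $R$. One of them lies in $V_t$ with probability $1-(1-\alpha_t)^t\geq\frac12\min\{1,t\alpha_t\}$. So (\ref{eq:heavy}) follows from (\ref{eq:inv}).

Let $v\in V$. By (\ref{eq:pop}), $h_v>0$ and $h_v^2>K^{2/q}\La^{2/p}\geq K\La$. Let $t$ be the least power of two with $h_v^2\geq K/t$. Then $v\in V_t$. Since $t\geq2$, minimality gives $h_v^2<2K/t$, and hence $t<2/\La$. Summing over the powers of two below $2/\La$, we obtain
$$\frac{\La^q}{4m}\leq\frac1n\sum_{v\in V}h_v^q\leq\sum_{t}\Big(\frac{2K}t\Big)^{q/2}\alpha_t.$$
If $t\alpha_t\geq1$ for one of these $t$, then $\pi(18/\La)\geq1/4$, and again $\E T^{-q}\geq c\La^q$. Otherwise $\alpha_t\leq4\pi(9t)/t$ for all of them. As $1+q/2\geq q$, it follows that
$$\La^q\leq C\sum_tt^{-q}\pi(9t)=C\,\E\sum_{t\geq T/9}t^{-q}\leq C\,\E T^{-q},$$
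where the last step sums a geometric series.
\end{proof}

\begin{cor}\label{co:detect}
Let $S$ be a uniformly random $k$-subset of $[n]$. Then
$$\PP(\A_S\mbox{ is copositive})\leq2\exp\big(-ck\La_p(\A)^q\big).$$
In particular, $\A_S$ fails the criterion of Theorem \ref{th:SQ} for copositivity with probability at least $2/3$ in each of the following cases:
\begin{itemize}
\item[(i)] $\La_H(\A)\geq\eps$ and $k\geq C\eps^{-m/(m-1)}$;
\item[(ii)] $\La_Z(\A)\geq\eps$ and $k\geq C\eps^{-2}$.
\end{itemize}
\end{cor}

\begin{proof}
Assume that $\La>0$. Applying (\ref{eq:inv}) to the union of $l$ independent uniform $t$-subsets gives
\begin{equation}\label{eq:submult}
1-\pi(lt)\leq(1-\pi(t))^l.
\end{equation}
Let $k_0$ be the least integer with $\pi(k_0)\geq1/2$. For a positive integer $t<k_0$, take $l=\lfloor(k_0-1)/t\rfloor\geq k_0/(2t)$. Then (\ref{eq:submult}) gives $1/2\leq\exp(-l\pi(t))$, so $\pi(t)\leq2t/k_0$. This bound is trivial for $t\geq k_0$. Since $q>1$,
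$$\E T^{-q}=\sum_{t\geq1}\big(t^{-q}-(t+1)^{-q}\big)\pi(t)\leq\frac{2q}{k_0}\sum_{t\geq1}t^{-q}\leq\frac C{k_0}.$$
Theorem \ref{th:first} now shows that $k_0\leq C\La^{-q}$. Finally, $1-\pi(k)\leq2^{-\lfloor k/k_0\rfloor}$ by (\ref{eq:submult}).
\end{proof}

Fewer entries are read if one large sub-tensor is replaced by many small ones.

\begin{cor}\label{co:entries}
Let $0<\eps\leq1/2$. There is a non-adaptive randomized test which accepts every bounded copositive tensor, and which finds a non-copositive principal sub-tensor with probability at least $2/3$ whenever $\La_H(\A)\geq\eps$ or $\La_Z(\A)\geq\eps$. It examines only sub-tensors of dimension $O(1/\eps)$. It reads $O(\eps^{-m})$ entries if $m\geq3$, and $O(\eps^{-2}\log(1/\eps))$ entries if $m=2$.
\end{cor}

\begin{proof}
In both cases $\La_2(\A)\geq\eps$. So $\eps^2\leq C_1\E T^{-2}$, where $C_1\geq1$ is the constant of Theorem \ref{th:first} for $p=2$. Let $t_0$ be the least power of two with $C_1t_0^{-2}\leq\eps^2/2$, and let $t$ run through $1,2,4,\ldots,t_0$. Since $\E T^{-2}\leq t_0^{-2}+4\sum_tt^{-2}\pi(t)$, we have
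$$\sum_t(\eps t)^{-2}\pi(t)\geq\frac1{8C_1}.$$
For each $t$, apply Theorem \ref{th:SQ} to $N_t=\lceil16C_1(\eps t)^{-2}\rceil$ independent random principal sub-tensors of dimension $\min\{t,n\}$. The probability that all are copositive is at most $\exp(-\sum_tN_t\pi(t))\leq \exp(-2)$. At most $\sum_tN_tt^m\leq C\eps^{-2}\sum_tt^{m-2}$ entries are read.
\end{proof}

\section{\bf Least Eigenvalues of Random Principal Sub-tensors}

Restricting an eigenvector shows that $\La(S)$ is unlikely to be much smaller than $\La$. The difficulty is to show that it is not much larger. We will prove that the mean of $\La(S)^q$ hardly decreases when a random index is added to $S$. Put
$$\delta_k=\begin{cases}k^{-1/2}&\mbox{if }p>2,\\ (\log(2k)/k)^{1/2}&\mbox{if }p=2.\end{cases}$$
In the next two statements, $X_1,\ldots,X_r$ are fixed vectors of norm at most $1$ in a Euclidean space, and $\sigma$ is uniform on $\{-1,1\}^r$.

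\begin{lem}\label{le:gate}
Let $\phi:\R\to[0,\tau]$ be $1$-Lipschitz with $\phi(0)=0$. For $I\subseteq[r]$ put
$$W(I)=\max_{\|y\|\leq1}\sum_{i\in I}\sigma_i\phi(\langle X_i,y\rangle).$$
Let $I$ be a random set with conditional law $P_\sigma$ given $\sigma$. Let $Q$ be a law on the subsets of $[r]$ that does not depend on $\sigma$, and put $\kappa=\E\,\mathrm{KL}(P_\sigma\|Q)$. Then
$$\E W(I)\leq\sqrt{\E|I|}\,\big(1+\tau\sqrt{2\kappa}\big).$$
\end{lem}

\begin{proof}
For a fixed set $I$, (F1) gives $\E W(I)\leq\E\|\sum_{i\in I}\sigma_iX_i\|\leq\sqrt{|I|}$. Let $\lambda>0$ and
$$G(I)=\lambda\big(W(I)-\sqrt{|I|}\big)-\lambda^2\tau^2|I|/2.$$
By (F2), $\E\exp G(I)\leq1$ for each fixed $I$. Apply (F3) to $P_\sigma$ and $Q$, average over $\sigma$, and use Jensen's inequality. This gives $\E G(I)\leq\kappa$ for the random set $I$. Thus
$$\E W(I)\leq\sqrt{\E|I|}+\lambda\tau^2\E|I|/2+\kappa/\lambda,$$
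and it remains to optimize over $\lambda$.
\end{proof}

\begin{prop}\label{pr:key}
Let $y=y(\sigma)$ be any function with values in the unit ball. Put $g_i=\langle X_i,y\rangle$, and define $L\geq0$ by $L^q=\E\frac1r\sum_i(g_i^+)^q$. Then
$$\E\,\frac1r\sum_{i=1}^r\sigma_i(g_i^+)^q\leq CL^{q-1}\delta_r.$$
\end{prop}

\begin{proof}
The left side is at most $L^q$, so we may assume that $\delta_r<L\leq1$. Let $\psi(t)=(t^+)^q$ and $\tau_j=2^jL$. Let $J\geq0$ be the least integer with $\tau_J\geq1$, so that $J\leq C\log(2r)$. For $t\leq1$ we have
\begin{gather*}
\psi(t)=\psi(\min\{t,L\})+4\sum_{j=0}^{J-1}\tau_j^{q-1}\phi_j(t),\\
\phi_j(t)=\frac{\psi(\min\{t,2\tau_j\})-\psi(\min\{t,\tau_j\})}{4\tau_j^{q-1}}.
\end{gather*}
The first term is $2L^{q-1}$-Lipschitz, so by (F1) it contributes at most $2L^{q-1}r^{-1/2}$. This settles the case $J=0$. Each $\phi_j$ is $1$-Lipschitz, takes values in $[0,\tau_j]$ and vanishes on $(-\infty,\tau_j]$. Put
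$$\Sigma_j=\E\frac1r\sum_i\sigma_i\phi_j(g_i),\qquad\alpha_j=\E\frac1r\,\#\{i:g_i>\tau_j/3\}.$$
Summing a geometric series for each $i$ gives
\begin{equation}\label{eq:levels}
\sum_j\tau_j^q\alpha_j\leq18L^q.
\end{equation}
We have to show that $\sum_j\tau_j^{q-1}\Sigma_j\leq CL^{q-1}\delta_r$.

{\em Case 1: $q<2$.} After adding one coordinate, on which $y$ vanishes, we may assume that $\|X_i\|=1$ for all $i$. Fix $j$, and put $\beta=\tau_j/(3\sqrt{j+1})$. Let $z$ be a standard Gaussian vector independent of $\sigma$, and let
$$I=\{i:\langle X_i,y+\beta z\rangle>\tau_j\}.$$
Given $\sigma$, the index $i$ lies in $I$ with probability $\chi(g_i)$, where $\chi(t)=\Phi((t-\tau_j)/\beta)$ and $\Phi$ is the standard normal distribution function. For $t\leq\tau_j/3$ we have $\chi(t)\leq\exp(-2(j+1))\leq2^{-jq}$. Together with (\ref{eq:levels}), this gives $\E|I|\leq19r2^{-jq}$.

Let $Q$ be the law that $I$ would have for $y=0$. Relative entropy does not increase under a map, so $\mathrm{KL}(P_\sigma\|Q)$ is at most the relative entropy of the two Gaussian laws. The latter is $\|y\|^2/(2\beta^2)\leq1/(2\beta^2)$.

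The function $\tilde\phi=\phi_j/\chi$ is continuous and vanishes for $t\leq\tau_j$. For $t>\tau_j$ we have $\chi(t)\geq1/2$ and $\phi_j(t)\leq t-\tau_j$. Hence $0\leq\tilde\phi\leq2\tau_j$, and almost everywhere
$$|\tilde\phi'|\leq2+4\sup_{s\geq0}s\Phi'(s)\leq3.$$
Moreover, $\sum_i\sigma_i\phi_j(g_i)$ is exactly the conditional mean of $\sum_{i\in I}\sigma_i\tilde\phi(g_i)$ given $\sigma$. Lemma \ref{le:gate}, applied to $\tilde\phi/3$, therefore gives
$$\Sigma_j\leq Cr^{-1/2}2^{-jq/2}(1+\tau_j/\beta)\leq Cr^{-1/2}2^{-jq/2}\sqrt{j+1}.$$
It follows that
$$\sum_j\tau_j^{q-1}\Sigma_j\leq CL^{q-1}r^{-1/2}\sum_{j\geq0}2^{j(q/2-1)}\sqrt{j+1},$$
and the series converges because $q<2$.

{\em Case 2: $q=2$.} We approximate $y$ in stages $j=J-1,\ldots,0$, starting from $z=0$. In stage $j$, as long as some $i$ satisfies $|\langle X_i,y-z\rangle|>\tau_j/3$, take the least such $i$ and replace $z$ by $z\pm\frac13\tau_jX_i$, with the sign of $\langle X_i,y-z\rangle$. Each such step lowers $\|y-z\|^2$ by at least $\tau_j^2/9$. So the numbers $n_j$ of steps in the stages satisfy $\sum_jn_j\tau_j^2\leq9$. With $\ell_j=\sum_{l\geq j}n_l$, we deduce that
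\begin{equation}\label{eq:steps}
\sum_{j=0}^{J-1}\tau_j^2(\ell_j+1)\leq\frac43\sum_ln_l\tau_l^2+\frac43\leq14.
\end{equation}

At the end of stage $j$, let $I_j=\{i:\langle X_i,z\rangle>2\tau_j/3\}$. Then
$$\{i:g_i>\tau_j\}\subseteq I_j\subseteq\{i:g_i>\tau_j/3\}.$$
Thus $\phi_j(g_i)=0$ for $i\notin I_j$, and $\E|I_j|\leq r\alpha_j$. A step is described by its stage, its index and its sign. So $I_j$ is determined by a word of length $\ell_j$ in an alphabet of $2rJ$ letters, and every word determines a set by the same formula. Give each word of length $\ell\geq0$ the probability $2^{-\ell-1}(2rJ)^{-\ell}$, and let $Q$ be the resulting law on sets. The point mass at $I_j$ has relative entropy at most $(\ell_j+1)\log(4rJ)$ with respect to $Q$. By Lemma \ref{le:gate},
$$\Sigma_j\leq\sqrt{\alpha_j/r}\,\Big(1+\tau_j\sqrt{2(\E\ell_j+1)\log(4rJ)}\Big).$$
The Cauchy--Schwarz inequality, (\ref{eq:levels}) and (\ref{eq:steps}) now give
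$$\sum_j\tau_j\Sigma_j\leq r^{-1/2}(18L^2)^{1/2}\big(2J+56\log(4rJ)\big)^{1/2}\leq CL\delta_r,$$
as required.
\end{proof}

We return to the tensor. For each set $S$ of size $k$, with $1\leq k<n$, fix a vector $x=x(S)$ that attains $F(S)$, taking $x=0$ if $F(S)=0$. Define
$$\eta_v=k^{-(m-1)/q}(\B x^{m-1})_v\quad(v\in[n]).$$
By (\ref{eq:holder}), $|\eta_v|\leq1$. By the eigenvalue equation (\ref{eq:kkt}),
\begin{equation}\label{eq:inside}
\La(S)^q=\frac1k\sum_{v\in S}(\eta_v^+)^q.
\end{equation}
We compare this with the same average over the indices outside $S$. Define $\Gamma(S)\geq0$ and $D(S)$ by
$$\Gamma(S)^q=\frac1{n-k}\sum_{v\notin S}(\eta_v^+)^q,\qquad D(S)=\big(\La(S)^q-\Gamma(S)^q\big)^+.$$
For $1\leq k\leq n$, put $w_k=(\E\La(S)^q)^{1/q}$, where $S$ is a uniform $k$-subset.

\begin{lem}\label{le:sym}
Let $S$ be a uniform $k$-subset, where $1\leq k<n$, and let $r=\min\{k,n-k\}$. Then $\E D(S)\leq Cw_k^{q-1}\delta_r$.
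\end{lem}

\begin{proof}
Let $(\bar x,\bar\eta)=(x,\eta)$ if $D(S)>0$, and $(\bar x,\bar\eta)=(0,0)$ otherwise. Then $D(S)$ is the average of $(\bar\eta_v^+)^q$ over $S$ minus its average over $[n]\setminus S$. Both averages are at most $\La(S)^q$.

Generate $S$ as follows. Choose a uniformly random sequence of $k+r$ distinct indices, and let $U$ be the set of them. Call the first $2r$ of them $v_1,v_1',\ldots,v_r,v_r'$, and put the other $k-r$ into $S$. Using independent signs $\sigma_i$, add $v_i$ to $S$ if $\sigma_i=1$, and add $v_i'$ otherwise. Then $S$ is uniform. Given $S$, the chosen member of each pair is uniform in $S$, and the other is uniform outside $S$. Hence
\begin{equation}\label{eq:sym}
\E D(S)=\E\frac1r\sum_i\sigma_i(\bar\eta_{v_i}^+)^q+\E\frac1r\sum_i(-\sigma_i)(\bar\eta_{v_i'}^+)^q.
\end{equation}

Condition on the sequence of indices, so that $S$ is a function of $\sigma$. In the Euclidean space of arrays indexed by $U^{m-1}$, put
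$$X_v=(2k)^{-(m-1)/2}(b_{vi_2\cdots i_m}),\qquad y=k^{(m-1)(1/2-1/q)}(\bar x_{i_2}\cdots\bar x_{i_m}).$$
The vectors $X_v$ do not depend on $\sigma$, and $\|X_v\|\leq1$ because $|U|\leq2k$. Also $\|y\|\leq1$ by (\ref{eq:holder}), and $\bar\eta_v=2^{(m-1)/2}\langle X_v,y\rangle$. By Proposition \ref{pr:key}, the conditional mean of the first average in (\ref{eq:sym}) is at most $C\delta_rY^{(q-1)/q}$, where $Y$ is the conditional mean of $\frac1r\sum_i(\bar\eta_{v_i}^+)^q$. We have $\E Y\leq w_k^q$, so Jensen's inequality bounds the first term of (\ref{eq:sym}) by $Cw_k^{q-1}\delta_r$. The same argument, with $-\sigma$ in place of $\sigma$, bounds the second.
\end{proof}

\begin{lem}\label{le:cavity}
Fix a set $S$ of size $k$, where $1\leq k<n$, and let $v$ be uniform outside $S$. Then
$$\E\La(S\cup\{v\})^q\geq\La(S)^q-\frac mkD(S)-\frac C{k^2}.$$
\end{lem}

\begin{proof}
Write $\lambda=\La(S)$. We may assume that $\lambda>0$. Let $\theta=\lambda/\max\{\lambda,\Gamma(S)\}$ and $s=\frac1k(\theta\eta_v^+/\lambda)^q$. Then
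\begin{equation}\label{eq:s}
\lambda^q\,\E s=\frac{\lambda^q-D(S)}k,\qquad\E s\leq\frac1k,\qquad\lambda^qs\leq\frac1k.
\end{equation}
Consider $x'=x+s^{1/p}e^{(v)}$, for which $\|x'\|_p^p=1+s$. If $s>0$, then
$$(\B x^{m-1})_v/F(S)=k^{-1/q}\eta_v/\lambda\geq s^{1/q}.$$
So in all cases $s^{1/p}(\B x^{m-1})_v\geq sF(S)$. For $s\leq1$, the binomial expansion and (\ref{eq:holder}) give
$$\B (x')^m\geq F(S)(1+ms)-2^ms^{2/p}k^{(m-2)/q}.$$
The non-negative number $Y=k^{-m/q}F(S\cup\{v\})$ therefore satisfies
$$Y\geq\lambda f(s)-2^ms^{2/p}k^{-2/q},\qquad f(s)=(1+ms)(1+s)^{-m/p}\leq m+1.$$
Since $q/p=q-1$ and $q\leq2$,
$$f(s)^q\geq1+q\log f(s)\geq1+q\Big(ms-\frac{m^2s^2}2\Big)-(q-1)ms\geq1+ms-m^2s^2.$$
By convexity, $((a-b)^+)^q\geq a^q-qa^{q-1}b$ for $a,b\geq0$. Hence
\begin{equation}\label{eq:Y}
Y^q\geq\lambda^q(1+ms-m^2s^2)-Cs^{2/p}k^{-2/q}.
\end{equation}
For $s>1$ the right side is negative, so (\ref{eq:Y}) holds for every $v$.

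By (\ref{eq:s}) and Jensen's inequality, $\lambda^q\E s^2\leq k^{-2}$ and $\E s^{2/p}\leq k^{-2/p}$. Averaging (\ref{eq:Y}), and using $1+m/k\geq(1+1/k)^m-2^mk^{-2}$, we find
$$\E Y^q\geq\lambda^q\Big(1+\frac1k\Big)^m-\frac mkD(S)-\frac C{k^2}.$$
The lemma follows, because $Y^q=(1+1/k)^m\La(S\cup\{v\})^q$.
\end{proof}

\begin{thm}\label{th:est}
Let $\A$ be a bounded symmetric tensor of order $m$ and dimension $n$, and let $S$ be a uniformly random $k$-subset of $[n]$, where $1\leq k\leq n$. Then
$$\E\,|\La_p(\A_S)-\La_p(\A)|\leq\begin{cases}C/\sqrt k&\mbox{if }p>2,\\ C\sqrt{\log(2k)/k}&\mbox{if }p=2.\end{cases}$$
\end{thm}

\begin{proof}
Lemmas \ref{le:sym} and \ref{le:cavity} give, for $1\leq j<n$,
$$w_j^q\leq w_{j+1}^q+\frac Cj\,w_j^{q-1}\delta_{\min\{j,n-j\}}+\frac C{j^2}.$$
Moreover,
$$\sum_{j=k}^{n-1}\frac{\delta_{\min\{j,n-j\}}}j\leq\sum_{j\geq k}\frac{\delta_j}j+\frac2n\sum_{r=1}^n\delta_r\leq C\delta_k+C\delta_n\leq C\delta_k.$$
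Let $w=\max_{k\leq j\leq n}w_j$. Sum the recursion from an index at which this maximum is attained. As $w_n=\La$, we obtain
$$w^q\leq\La^q+Cw^{q-1}\delta_k+C/k.$$
If $w\geq\max\{\La,k^{-1/2}\}$, division by $w^{q-1}$ shows that $w\leq\La+C\delta_k$. Otherwise this bound is immediate. Hence
\begin{equation}\label{eq:upper}
\E\La(S)\leq w_k\leq\La+C\delta_k.
\end{equation}

Next we show that
\begin{equation}\label{eq:lower}
\E(\La-\La(S))^+\leq Ck^{-1/2}.
\end{equation}
We may assume that $\La>k^{-1/2}$. Apply Lemma \ref{le:restrict} with $t=k$. By (\ref{eq:pop}), $u_i^p\leq\La^{-q}\leq k$, so $\bar u=u$. Thus $M$ has mean $1$ and variance at most $\La^{-q}/k$, and therefore $\La\,\E|M-1|\leq k^{-1/2}$. Put $Y=k^{-m/q}F(R)$. Since $\|\hat\mu\|_p=k^{-1/q}M^{1/p}$,
$$YM^{m/p}\geq\B\hat\mu^m\geq\La-m\La|M-1|-|E_0|.$$
If $M\leq2$ and $Y\leq\La$, the left side is at most $Y+C\La|M-1|$. If $M>2$, then $\La-Y\leq\La|M-1|$. So in every case
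$$(\La-Y)^+\leq C\La|M-1|+|E_0|,$$
which gives $\E(\La-Y)^+\leq Ck^{-1/2}$. The binomial variable $|R|$ has the integer mean $k$, which is therefore also its median. Since $F$ is increasing,
$$\E(\La-\La(S))^+\leq\E\big[(\La-Y)^+\,\big|\,|R|\leq k\big]\leq2\,\E(\La-Y)^+.$$
This proves (\ref{eq:lower}). The theorem follows from (\ref{eq:upper}), (\ref{eq:lower}) and the identity $|a|=a+2(-a)^+$.
\end{proof}

Markov's inequality and Proposition \ref{pr:kkt} give the following consequence.

\begin{cor}\label{co:est}
Let $0<\eps\leq1/2$, and let $S$ be a uniformly random $k$-subset of $[n]$.
\begin{itemize}
\item[(i)] If $m\geq3$ and $k\geq C\eps^{-2}$, then $|\La_H(\A_S)-\La_H(\A)|\leq\eps$ with probability at least $2/3$.
\item[(ii)] If $k\geq C\eps^{-2}\log(1/\eps)$, then $|\La_Z(\A_S)-\La_Z(\A)|\leq\eps$ with probability at least $2/3$.
\end{itemize}
\end{cor}

\section{\bf Random Principal Sub-tensors and the entire space $\R^n$}

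We now drop the sign constraint. For $|S|=k$, let
$$\widetilde\La_p(\A_S)=k^{-m/q}\max\{\B x^m:\ x\in\R^S,\ \|x\|_p\leq1\}.$$
For even $m$, this number vanishes exactly when $\A_S$ is positive semidefinite. When it is positive, it is the normalized modulus of the least $H$-eigenvalue of $\A_S$ for $p=m$, and of the least $Z$-eigenvalue for $p=2$ \cite{Q05}. For every $m$, the spectral norm $\max_{\|x\|_2=1}|\A x^m|$ equals $n^{m/2}\max\{\widetilde\La_2(\A),\widetilde\La_2(-\A)\}$.

\begin{thm}\label{th:space}
Theorem \ref{th:first}, the probability bound of Corollary \ref{co:detect}, and Theorem \ref{th:est} remain true if $\La_p$ is replaced by $\widetilde\La_p$ and copositivity is replaced by non-negativity of the form on the entire space.
\end{thm}

\begin{proof}
All the partial derivatives in the proof of Proposition \ref{pr:kkt} now vanish. So (\ref{eq:kkt}) becomes
$$(\B x^{m-1})_i=F(S)\,\mathrm{sgn}(x_i)|x_i|^{p-1},$$
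where $F(S)$ denotes the new maximum. Hence (\ref{eq:pop}) and (\ref{eq:inside}) hold with $|u_i|^p$, $|h_i|$ and $|\eta_v|$ in place of $u_i^p$, $h_i^+$ and $\eta_v^+$. The proofs then need three changes.

First, use $|u_i|$ in the truncation rule, in the moment bounds and in the definitions of $M$ and $V$. Likewise use $|h_v|$ in the definition of $V_t$ and in the estimates of Case 2 of Theorem \ref{th:first}, and $|\eta_v|$ in the definitions of $\Gamma(S)$ and $s$. Second, give the added coordinate the sign of $h_v$ in Theorem \ref{th:first}, and the sign of $\eta_v$ in Lemma \ref{le:cavity}. Third, in Lemma \ref{le:sym} write $|t|^q=(t^+)^q+((-t)^+)^q$, and apply Proposition \ref{pr:key} to both $y$ and $-y$.
\end{proof}

\begin{cor}\label{co:matrix}
If $A$ is a bounded symmetric $n\times n$ matrix and $S$ is a uniformly random $k$-subset of $[n]$, then
$$\E\Big|\frac{\lambda_{\min}(A_S)}k-\frac{\lambda_{\min}(A)}n\Big|\leq C\sqrt{\frac{\log(2k)}k},$$
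and the same holds for $\lambda_{\max}$.
\end{cor}

\begin{proof}
The least eigenvalue is at most a diagonal entry, so $\lambda_{\min}(A_S)/k$ differs from $-\widetilde\La_2(A_S)$ by at most $1/k$. The same holds for $A$ itself. Now apply Theorem \ref{th:space} to $A$ and to $-A$.
\end{proof}

\section{\bf Optimality of the Bounds}

In this section $\eps$ is small in terms of $m$ and $p$. The first three examples apply to {\em every} rule, possibly randomized, that sees only a uniform $k$-subset $S$ together with $\A_S$, and that must answer correctly with probability at least $2/3$ for all bounded tensors of all dimensions $n\geq k$.

These examples have a common form. Take a finite set $\Omega$ of types, a symmetric function $b:\Omega^m\to[-1,1]$ and a probability vector $\nu$ on $\Omega$. Give the indices independent types $\omega_1,\ldots,\omega_n$ with law $\nu$, and put $a_{i_1\cdots i_m}=-b(\omega_{i_1},\ldots,\omega_{i_m})$. The form depends only on the sum of the coordinates of each type. By H\"older's inequality and the law of large numbers, $\La_p(\A)$ converges in probability, as $n\to\infty$, to
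$$\La_p(\nu)=\max\Big\{\sum_{\omega\in\Omega^m}b(\omega)\prod_{l=1}^m\nu_{\omega_l}^{1/q}x_{\omega_l}:\ x\in\R^\Omega_+,\ \|x\|_p\leq1\Big\}.$$
The sub-tensor $\A_S$ is determined by the $k$ independent types in $S$. Suppose that two such models, or mixtures of them, require different answers. Then the two laws of these $k$ types must be at total variation distance at least $1/3$. In particular, their $\chi^2$-divergence must be at least $4/9$.

\begin{ex}\label{ex:1}
{\em Distinguishing $\La_p(\A)\geq\eps$ from copositivity requires $k\geq c\eps^{-q}$.} The construction extends a matrix example of \cite{BCJ}. Let $\Omega=\{0,1\}$. Let $b$ be $1$ if exactly one argument is $1$, and $0$ otherwise. Suppose that $\nu_1=\alpha\leq1/2$. The choice $x_0=x_1=2^{-1/p}$ gives $\La_p(\nu)\geq2^{-m}\alpha^{1/q}$. So $\La_p(\nu)\geq2\eps$ for $\alpha=(2^{m+1}\eps)^q$, while $\alpha=0$ gives the zero tensor. The two laws are at total variation distance at most $k\alpha$, and hence $k\geq1/(3\alpha)$.
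\end{ex}

\begin{ex}\label{ex:2}
{\em Estimating $\La_p(\A)$ within $\eps$ requires $k\geq c\eps^{-2}$.} Let $\Omega=\{0,1\}$, and let $b$ be the product of its arguments. Then $\La_p(\nu)=\nu_1^{m/q}$. Compare $\nu_1=1/2$ with $\nu_1=1/2+\gamma$, where $\gamma=3\cdot2^m\eps$. The two values differ by at least $3\eps$. The $\chi^2$-divergence is $(1+4\gamma^2)^k-1$, so $k\geq c\eps^{-2}$.
\end{ex}

\begin{ex}\label{ex:3}
{\em For every $m\geq2$, estimating $\La_Z(\A)$ within $\eps$ requires $k\geq c\eps^{-2}\log(1/\eps)$.} Let $d=\lceil1/\eps\rceil$. The types are the {\em rows} $j\in[d]$, the {\em columns} $z\in\{-1,1\}^d$ and one further type $*$. Let $b=z_j$ if the arguments consist of the row $j$, the column $z$ and $m-2$ copies of $*$. Let $b=0$ otherwise. For a probability vector $\rho$ on $[d]$, give mass $\rho_j/3$ to the row $j$, mass $2^{-d}/3$ to each column, and mass $1/3$ to $*$.

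Maximize first over the column part of $x$, with the norms of the three parts fixed. By the symmetry of $z$,
$$2^{-d}\sum_z\Big(\Big(\sum_jz_j\sqrt{\rho_j}\,x_j\Big)^+\Big)^2=\frac12\sum_j\rho_jx_j^2.$$
It follows that $\La_2(\nu)=\kappa\sqrt{\max_j\rho_j}$, where $\kappa>0$ depends only on $m$.

Let $\rho^{(0)}$ be uniform, and let $\rho^{(j)}=(1-\gamma)\rho^{(0)}+\gamma e^{(j)}$, where $\gamma=K\eps/\sqrt d$ and $K=15/\kappa$. For small $\eps$ we have $\gamma\leq1/d$. So passing from $\rho^{(0)}$ to any $\rho^{(j)}$ raises $\La_2(\nu)$ by at least
$$\kappa\Big(\sqrt{1/d+\gamma/2}-\sqrt{1/d}\Big)\geq\kappa\gamma\sqrt d/5=3\eps.$$
Write $1+f_j$ for the likelihood ratio of one type under $\rho^{(j)}$ against $\rho^{(0)}$. Under $\rho^{(0)}$ we have $\E f_j=0$, $\E f_j^2=\gamma^2(d-1)/3$, and $\E f_jf_l=-\gamma^2/3$ for $j\neq l$. Hence the $\chi^2$-divergence of the uniform mixture of the $d$ alternatives from the model $\rho^{(0)}$ is
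$$\frac1{d^2}\sum_{j,l}(1+\E f_jf_l)^k-1\leq\frac1d\exp(k\gamma^2d/3)\leq\eps\exp(kK^2\eps^2/3).$$
If $k\leq K^{-2}\eps^{-2}\log(1/\eps)$, this is at most $\eps^{2/3}<4/9$, and no rule can succeed.
\end{ex}

Thus the dimensions in Corollaries \ref{co:detect} and \ref{co:est} are optimal. The same three examples apply to $\widetilde\La_p$, the only change being that $\kappa$ is multiplied by $\sqrt2$. In particular, the logarithm in Corollary \ref{co:matrix} is necessary. The last example shows that Corollary \ref{co:entries} is optimal for $m\geq3$. For $m=2$ it leaves a gap of one logarithm.

\begin{ex}\label{ex:4}
{\em A test that never rejects a bounded copositive tensor, and rejects with positive probability whenever $\La_p(\A)\geq\eps$, must read at least $c\eps^{-m}$ entries, even if it is adaptive.} Let $a_{i_1\cdots i_m}$ be $-2\eps$ if the indices are distinct, and $1$ otherwise. A constant vector shows that $\La_p(\A)\geq\eps$ for large $n$. Take a rejecting run of positive probability, and suppose that it reads $N$ entries. Let $\A'$ agree with $\A$ on these entries and their permutations, and be $1$ elsewhere. The same run rejects $\A'$, so $\A'x^m<0$ for some probability vector $x$.

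Let $P$ be the sum of $x_{i_1}\cdots x_{i_m}$ over the negative entries of $\A'$, of which there are at most $m!N$. Since $\A'x^m=1-(1+2\eps)P$, we have $P>1-2\eps\geq1/2$. These entries have $i_1\neq i_2$, so $P\leq1-\|x\|_2^2$, and thus $\|x\|_2^2<2\eps$. By the Cauchy--Schwarz inequality,
$$\tfrac14\leq P^2\leq m!\,N\,\|x\|_2^{2m}\leq m!\,N(2\eps)^m.$$
Hence $N\geq c\eps^{-m}$.
\end{ex}

\end{document}
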